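# Learning Rational Stochastic Tree Languages in Polynomial Time with Probability Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational stochastic tree languages can be identified in the limit, but a series inferred from finite data may be far from the target and may even diverge. We show that the whole class can be learned in total variation, in polynomial time, from random examples and finite-precision queries to the probabilities of trees. No assumption is made on signs, conditioning or expected size. For a target of rank $n$, the algorithm uses $\tilde O(n/\varepsilon)$ examples, which is optimal up to logarithmic factors. It returns an absolutely convergent series of rank at most $n$. The main tool turns a series which is bounded on trees of polynomial size into an absolutely convergent one without raising its dimension. We also determine the minimax rate when no query is allowed.

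## 1 Introduction

Probabilistic grammatical inference seeks a finite model of an unknown distribution $P$. For distributions on trees, Denis and Habrard [1] proposed the class of *rational stochastic tree languages*, which are computed by linear representations with weights of either sign. This class contains the distributions defined by probabilistic tree automata and, on strings, by hidden Markov models. They identified it in the limit with probability one. Their result bounds neither the amount of data needed nor the distance between the hypothesis and $P$, and they left the absolute convergence of the hypothesis as a conjecture. The corresponding asymptotic property for strings is proved in [2], and normalized representations for trees are studied in [3].

Spectral methods [4,5,6] later gave finite sample bounds, which depend on a smallest singular value of the target. Examples alone are unlikely to suffice for an efficient algorithm on the whole class, since probabilistic automata can encode noisy parities [7]. It is therefore natural to allow queries. Rational series can be learned exactly from value and equivalence queries [8,9,10]. If equivalence queries are replaced by random examples, one obtains a series which is right on most of the mass of $P$, but whose mass elsewhere is uncontrolled.

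Guarantees in total variation are known for strings of a fixed length. Kakade, Krishnamurthy, Mahajan and Zhang [11] use examples and exact conditional probabilities. Liu and Moitra [12] use conditional samples, and their hypothesis is a procedure that solves a convex program at each letter. Here we treat trees of unbounded size and variable shape, we only ask for probabilities of complete trees, and the hypothesis is a linear representation no larger than the target. Our oracle can be simulated by that of [11]. It is not comparable with that of [12].

Our first result is structural. Suppose that a series of dimension $d$ has bounded absolute mass on the trees of size $\tilde O(dL/\varepsilon)$, and that nearly all of this mass lies on trees of size at most $L$. We compute a series of dimension at most $d$ which is close to it on these trees and has almost no mass on all the others (Theorem 1). The size that has to be inspected does not depend on the parameters of the series.

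Our second and main result is the learning algorithm (Theorem 2). For every rational stochastic tree language $P$ of rank $n$, it finds a series $r$ of rank at most $n$ such that
$$\sum_{t}|r(t)-P(t)|\le\varepsilon,$$
the sum being taken over all trees. Its running time is polynomial in $n$, $1/\varepsilon$, the size of the alphabet and the size of the examples. Each hypothesis is tested on trees drawn from $P$ and on trees drawn according to its own absolute value.

Our third result describes what is possible without queries, regardless of running time. With $D$ parameters, expected size $L$ and $m$ examples, the minimax error has order $\sqrt{D\log L/m}$ once $n$, $L$ and $m$ are large enough (Theorem 3). Thus every parameter can cost a factor $\log L$.

Several tools come from earlier work. Bottom-up compression of weighted families of vectors was used by Bhattacharyya, Cormode, Fu and Meel [13], and by Fu [14], to approximate the distance between two given models on a fixed tree. Lemma 2 adapts it to our setting. The projection in Section 3.2 is an $\ell_1$ analogue of balanced truncation [16,17]. The exchanges in Section 4.1 follow the maximal volume principle [18,19]. The upper bound in Theorem 3 uses the standard methods of [20,21].

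Section 2 gives definitions and sampling tools. Section 3 proves the structural result, Section 4 presents the learning algorithm, and Section 5 treats learning without queries. Section 6 discusses the limits of these results.

## 2 Preliminaries

### 2.1 Rational Stochastic Tree Languages

Let $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_p$ be a ranked alphabet with $\mathcal F_0\neq\emptyset$. The maximal arity $p\ge1$ is fixed, and constants and exponents may depend on it. Let $T$ be the set of trees over $\mathcal F$, let $|t|$ be the number of nodes of $t$, and let $T_N=\{t:|t|\le N\}$. Writing trees in preorder shows that $|T_N|\le(2|\mathcal F|)^N$.

A *context* $c$ is a tree with exactly one leaf labelled by a hole $\square$, and $c[t]$ is obtained by putting $t$ in the hole. The hole is not counted in $|c|$. A tree $s$ has exactly $|s|$ factorizations $s=c[t]$.

A *linear representation* $(V,\mu,\lambda)$ consists of a finite dimensional real vector space $V$, a $q$-linear map $\mu(f):V^q\to V$ for each $f\in\mathcal F_q$, and a linear form $\lambda$. It computes the *rational series* $r(t)=\lambda(\mu(t))$, where
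$$\mu(f(t_1,\dots,t_q))=\mu(f)(\mu(t_1),\dots,\mu(t_q)).$$
Multiplying every $\mu(f)$ by $z$ multiplies $r(t)$ by $z^{|t|}$.

Every context other than $\square$ can be written uniquely as $c'=c[f(t_1,\dots,\square,\dots,t_q)]$. Define linear forms by $\lambda_\square=\lambda$ and
$$\lambda_{c'}(v)=\lambda_c\big(\mu(f)(\mu(t_1),\dots,v,\dots,\mu(t_q))\big).\tag{1}$$
Then $r(c[t])=\lambda_c(\mu(t))$. The *rank* of $r$ is the least dimension of a representation of $r$. It bounds the rank of every matrix $(r(c_i[t_j]))_{i,j}$.

We write $\|r\|_1=\sum_t|r(t)|$, and $r_{\le N}$ for the series equal to $r$ on $T_N$ and to $0$ elsewhere. For vectors, $\|\cdot\|$ is the Euclidean norm. A *rational stochastic tree language* is a rational series $P\ge0$ with $\|P\|_1=1$.

**Definition 1.** An *example* is a tree drawn independently from $P$. A *probability query* is a pair $(t,k)$. It is answered, at cost $|t|+k$, by a rational number of $O(k)$ bits within $2^{-k}$ of $P(t)$.

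Running times count bit operations. The target may have arbitrary real parameters, while representations handled by algorithms have rational ones.

### 2.2 Sums of Absolute Values

Two finite families $(u_i)$ and $(v_j)$ of vectors are *$\eta$-close* if, for every linear form $\varphi$,
$$e^{-\eta}\sum_j|\varphi(v_j)|\le\sum_i|\varphi(u_i)|\le e^{\eta}\sum_j|\varphi(v_j)|.$$
Closeness is preserved by disjoint unions. It is also preserved by applying a multilinear map to all tuples taken from several families, with the errors of the families adding up. To see this, replace one family at a time while keeping the other arguments fixed.

**Lemma 1.** *Let $v_1,\dots,v_M\in\mathbb Q^d$ span a subspace $U$ of dimension $k$.*

*(i) One can compute in polynomial time an isomorphism $A:\mathbb R^k\to U$ such that the vectors $a_i=A^{-1}v_i$ satisfy $\|\varphi\|\le\sum_i|\langle\varphi,a_i\rangle|\le2d\|\varphi\|$ for all $\varphi\in\mathbb R^k$.*

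*(ii) Given $\eta,\beta\in(0,1)$, one can compute in polynomial time weights $\omega_i\ge0$, of which only $\mathrm{poly}(d,1/\eta,\log(1/\beta))$ are nonzero, such that $(\omega_iv_i)$ is $\eta$-close to $(v_i)$ with probability at least $1-\beta$.*

*Proof.* Discard the zero vectors and work in $U$. There are weights $w_i>0$, the $\ell_1$ Lewis weights, such that $w_i^2=v_i^\top G^{-1}v_i$ for $G=\sum_iv_iv_i^\top/w_i$. They can be approximated within any fixed factor greater than $1$ in polynomial time [15].

For $A=G^{1/2}$ we have $\|a_i\|=w_i$, $\sum_ia_ia_i^\top/w_i=I$ and $\sum_iw_i=k$. Hence
$$\|\varphi\|^2=\sum_i\langle\varphi,a_i\rangle^2/w_i\le\|\varphi\|\sum_i|\langle\varphi,a_i\rangle|,$$
and Cauchy–Schwarz gives $\sum_i|\langle\varphi,a_i\rangle|\le\sqrt k\|\varphi\|$. After rescaling, the slack between $\sqrt k$ and $2d$ absorbs the approximation of the weights and of $G^{1/2}$. This proves (i).

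By (i), $\sum_i\|a_i\|\le2d^2$. Choose probabilities $q_i\ge\|a_i\|/(4d^2)$ which are multiples of $1/(4M)$. Draw $s$ independent indices, and let $\omega_i$ be the number of occurrences of $i$ divided by $sq_i$. For a unit vector $\varphi$, the sum $\sum_i\omega_i|\langle\varphi,a_i\rangle|$ is an average of $s$ independent variables in $[0,4d^2]$. Its mean is $\sum_i|\langle\varphi,a_i\rangle|\ge1$, and both sums are $4d^2$-Lipschitz in $\varphi$. Hoeffding's inequality and a net of the sphere of size $O(d^2/\eta)^d$ give (ii). □

**Lemma 2.** *Given a representation and $N,\eta,\beta$, one can compute for each $k\le N$ a set $S_k$ of trees of size $k$ and a set $C_k$ of contexts of size $k$, with positive weights $\omega$, such that the following holds with probability at least $1-\beta$. For all $k\le N$:*

- *$(\omega(s)\mu(s))_{s\in S_k}$ is $\eta$-close to $(\mu(t))_{|t|=k}$;*
- *$(\omega(c)\lambda_c)_{c\in C_k}$ is $\eta$-close to $(\lambda_c)_{|c|=k}$.*

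*The time is polynomial in the size of the representation, $N$, $1/\eta$ and $\log(1/\beta)$.*

*Proof.* We obtain accuracy $k\eta/N$ at size $k$ by induction. List the trees $f(s_1,\dots,s_q)$ with $s_i\in S_{k_i}$ and $\sum_ik_i=k-1$, and give each the weight $\prod_i\omega(s_i)$. By multilinearity this list has accuracy $(k-1)\eta/N$. Compress it by Lemma 1(ii), with accuracy $\eta/N$ and failure probability $\beta/(2N)$.

For contexts, start from $C_0=\{\square\}$ and proceed in the same way using (1), which is multilinear in $\lambda_c$ and the $\mu(t_i)$. All lists have polynomial length. Each weight is a product of at most $N$ factors of logarithmic bit length. □

**Lemma 3.** *Suppose that the sets $S_k$ satisfy Lemma 2 and that $r_{\le N}\ne0$. One can draw in polynomial time a tree of $T_N$ so that each $t$ has probability within a factor $e^{(p+2)N\eta}$ of $|r(t)|/\|r_{\le N}\|_1$.*

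*Proof.* Let $W_k(\varphi)=\sum_{|t|=k}|\varphi(\mu(t))|$, and let $\widehat W_k(\varphi)$ be the corresponding weighted sum over $S_k$. For $W_k(\varphi)>0$, define the procedure $\mathrm{Draw}(\varphi,k)$ as follows.

1. Choose $f(s_1,\dots,s_q)$ with $s_i\in S_{k_i}$ and $\sum_ik_i=k-1$, with probability proportional to $|\varphi(\mu(f(s_1,\dots,s_q)))|\prod_i\omega(s_i)$.
2. For $i=1,\dots,q$, replace $s_i$ by $t_i=\mathrm{Draw}(\varphi_i,k_i)$, where
$$\varphi_i(v)=\varphi\big(\mu(f)(\mu(t_1),\dots,\mu(t_{i-1}),v,\mu(s_{i+1}),\dots,\mu(s_q))\big).$$

There is one call for each node of the output. We claim that $t$ is returned with probability $|\varphi(\mu(t))|/W_k(\varphi)$, up to a factor $e^{((p+1)k-1)\eta}$. After $i$ replacements, compare the law of the current tree with
$$\frac{|\varphi(\mu(f(t_1,\dots,t_i,s_{i+1},\dots,s_q)))|\prod_{j>i}\omega(s_j)}{W_k(\varphi)}.$$
For $i=0$ the two agree up to $e^{p\eta}$. To pass from $i-1$ to $i$, sum over $s_i$, which produces the factor $\widehat W_{k_i}(\varphi_i)$, and multiply by the law of $t_i$. By induction this adds at most $\eta+((p+1)k_i-1)\eta$ to the exponent. Summing over $i$ proves the claim.

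Finally, choose $k\le N$ with probability proportional to $\widehat W_k(\lambda)$ and call $\mathrm{Draw}(\lambda,k)$. This adds $2\eta$ to the exponent. □

## 3 An Absolutely Convergent Representation for a Truncated Series

A learner can inspect its hypothesis only on trees of bounded size. Two things can go wrong beyond that size.

*Example 1.* Let $\mathcal F=\{a,f(\cdot,\cdot)\}$ and $V=\mathbb R$, and give both symbols the weight $1/2$. This defines a stochastic language of infinite expected size. Any increase of either weight makes the series diverge.

*Example 2.* Let $\mathcal F=\{a,g(\cdot)\}$ and $r(g^k(a))=2^{-k-1}+\vartheta2^k$. For small $\vartheta>0$, this series is close to a stochastic language on $T_N$. Yet $z^{|t|}r(t)$ diverges for every $z\ge1/2$.

We cure the first defect by damping, and the second by removing directions from $V$.

### 3.1 Correcting an Approximate Representation

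Let $E$ be a finite dimensional space, and let $\nu(f):E^q\to E$ be $q$-linear for each $f\in\mathcal F_q$. Let $x:T\to E$ be any map with $\sum_t\|x(t)\|<\infty$. Its *defect* at $t=f(t_1,\dots,t_q)$ is
$$e(t)=\nu(f)(x(t_1),\dots,x(t_q))-x(t).$$

**Lemma 4.** *Let $0<\theta<1$ and $z=1-\theta$. Suppose that every linear form $\varphi$ on $E$ satisfies*
$$\sum_t|\varphi(e(t))|\le\frac\theta2\sum_t|\varphi(x(t))|.\tag{2}$$
*Then every linear form $\varphi$ satisfies*
$$\sum_t\big|\varphi\big(z^{|t|}\nu(t)-x(t)\big)\big|\le2\sum_t(1-z^{|t|})\,|\varphi(x(t))|.$$

*Proof.* Let $\Delta_h(t)=z^{|t|}(\nu(t)-x(t))$ if $t$ has height at most $h$, and $\Delta_h(t)=0$ otherwise. We prove by induction on $h$ that, for all $\varphi$,
$$\sum_t|\varphi(\Delta_h(t))|\le\sum_t(1-z^{|t|})\,|\varphi(x(t))|.\tag{3}$$
This is clear for $h=-1$. Let $t=f(t_1,\dots,t_q)$ have height at most $h+1$. Write $z^{|t_i|}\nu(t_i)=z^{|t_i|}x(t_i)+\Delta_h(t_i)$ and expand:
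$$\Delta_{h+1}(t)=z^{|t|}e(t)+z\sum_{\emptyset\ne I\subseteq\{1,\dots,q\}}\nu(f)(y_1^I,\dots,y_q^I).$$
Here $y_i^I=\Delta_h(t_i)$ for $i\in I$, and $y_i^I=z^{|t_i|}x(t_i)$ otherwise.

Apply $|\varphi(\cdot)|$ to each term and sum over all $f,t_1,\dots,t_q$. When the other arguments are fixed, $\varphi\circ\nu(f)$ is a linear form in the $i$-th one. We may therefore apply (3) to each argument $i\in I$ in turn. The quantity $|\varphi(\nu(f)(x(t_1),\dots,x(t_q)))|$ then receives the total coefficient
$$z\sum_{I\neq\emptyset}\ \prod_{i\in I}(1-z^{|t_i|})\prod_{i\notin I}z^{|t_i|}=z-z^{|t|}.$$
Hence
$$\begin{aligned}\sum_t|\varphi(\Delta_{h+1}(t))|&\le\sum_t|\varphi(e(t))|+\sum_t(z-z^{|t|})\,|\varphi(x(t)+e(t))|\\&\le2\sum_t|\varphi(e(t))|+\sum_t(z-z^{|t|})\,|\varphi(x(t))|.\end{aligned}$$
By (2) and $\theta+z=1$, this gives (3) for $h+1$. Let $h\to\infty$ and conclude with
$$z^{|t|}\nu(t)-x(t)=z^{|t|}(\nu(t)-x(t))-(1-z^{|t|})x(t).\qquad\square$$

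### 3.2 Building the Representation

Fix $d\ge1$ and $0<\theta\le1/2$, and put
$$z=1-\theta,\qquad\Gamma=4d^2,\qquad\rho=\frac{\theta}{6\Gamma^{p+1}}.$$
Let $K$ be the least integer $K\ge1/\theta$ such that, with $N=(p+1)K+1$,
$$\zeta:=2Nz^K\le\rho(\rho/4)^d.$$
We denote this $N$ by $N(d,\theta)$. It is $O(d\theta^{-1}\log(d/\theta))$.

Let $r$ be given by a representation of dimension at most $d$, with $\|r_{\le N}\|_1\le2$. In this section $(V,\mu,\lambda)$ is the damped representation, which computes $g(t)=z^{|t|}r(t)$. Counting factorizations gives
$$\sum_{(c,t):\ K<|c[t]|\le N}|g(c[t])|\le\zeta.\tag{4}$$
Define two seminorms on $V$:
$$\mathcal O(v)=\sum_{|c|\le K}|\lambda_c(v)|,\qquad\mathcal O^+(v)=\sum_{|c|\le pK+1}|\lambda_c(v)|.$$

**Coordinates.** Apply Lemma 2 up to size $K$ with $\eta=1/3$. Apply Lemma 1(i) to the weighted trees and to the weighted contexts, and rescale. We obtain an injective matrix $A$ with $\mu(t)=A\,a(t)$ for all $t\in T_K$, and a matrix $B$, such that for all $\varphi$ and all $v\in V$,
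$$\|\varphi\|\le\sum_{t\in T_K}|\langle\varphi,a(t)\rangle|\le4d\|\varphi\|,\qquad\|Bv\|\le\mathcal O(v)\le4d\|Bv\|.\tag{5}$$
In particular $\sum_{t\in T_K}\|a(t)\|\le\Gamma$. Comparing support functions shows that the set $\{\sum_t\beta_ta(t):|\beta_t|\le1\}$ contains the unit ball. So for every vector $b$,
$$Ab=\sum_{t\in T_K}\beta_t\mu(t)\quad\text{for some coefficients }|\beta_t|\le\|b\|.\tag{6}$$

**A gap.** The matrix $BA$ has at most $d$ singular values. The $d+1$ intervals $(\rho\sigma/2,2\sigma)$, for $\sigma=(\rho/4)^j$ and $0\le j\le d$, are disjoint, so one of them contains no singular value. Fix such a $\sigma$, and note that $\sigma\le1$ and $\zeta\le\rho\sigma$. Let $E$ be spanned by the right singular vectors above this gap. Then
$$\|BAb\|\ge\sigma\|b\|\ \ (b\in E),\qquad\|BAb\|\le\rho\sigma\|b\|\ \ (b\in E^\perp).\tag{7}$$
Only (7) will be used. Because of the spare factors $2$, a singular value decomposition computed to polynomially many bits yields such a $\sigma$ and a rational subspace $E$ satisfying (7).

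**The new maps.** For $v\in V$, let $\pi v$ be the vector $b\in E$ minimizing $\|BAb-Bv\|$. The map $\pi$ is linear, $\pi A$ is the identity on $E$, and
$$\|\pi v\|\le\|Bv\|/\sigma\le\mathcal O(v)/\sigma.\tag{8}$$
Define, on $E$,
$$\nu(f)(b_1,\dots,b_q)=\pi\,\mu(f)(Ab_1,\dots,Ab_q),\qquad\varphi_0(b)=\lambda(Ab).$$
For $t\in T_K$, write $a(t)=x(t)+a'(t)$ with $x(t)\in E$ and $a'(t)\in E^\perp$. For $t\notin T_K$, put $x(t)=0$.

**Lemma 5.** *The defect of $x$ satisfies $\sum_t\|e(t)\|\le\theta/2$. Moreover $\|\varphi_0\circ x-g_{\le K}\|_1\le\theta/2$.*

*Proof.* By (4) and (6), $\mathcal O^+(Ab)\le\mathcal O(Ab)+\zeta\|b\|$ for every $b$. For $b\in E^\perp$, (5) and (7) bound this by $(4d+1)\rho\sigma\|b\|\le2\Gamma\rho\sigma\|b\|$. Therefore
$$\sum_{t\in T_K}\mathcal O^+(Aa'(t))\le2\Gamma^2\rho\sigma.\tag{9}$$
On $T_K$ we have $g(t)-\varphi_0(x(t))=\lambda_\square(Aa'(t))$, so (9) gives the second assertion.

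Let $t=f(t_1,\dots,t_q)$. If some $t_i$ is outside $T_K$, then $e(t)=0$. Otherwise write $e(t)=e_1(t)+e_2(t)$, with
$$e_1(t)=\pi\mu(t)-x(t),\qquad e_2(t)=\nu(f)(x(t_1),\dots,x(t_q))-\pi\mu(t).$$

If $|t|\le K$, then $e_1(t)=\pi Aa'(t)$, whose norm is at most $\rho\|a(t)\|$ by (7) and (8). If $K<|t|\le pK+1$, then $\|e_1(t)\|\le\mathcal O(\mu(t))/\sigma$, and these terms sum to at most $\zeta/\sigma\le\rho$ by (4). Thus $\sum_t\|e_1(t)\|\le(\Gamma+1)\rho$.

Changing one argument at a time gives
$$e_2(t)=-\sum_{i=1}^q\pi\,\mu(f)(Ab_1,\dots,Aa'(t_i),\dots,Ab_q),$$
where in each term $b_l$ is $a(t_l)$ or $x(t_l)$. In both cases $\|b_l\|\le\|a(t_l)\|$. Expand each $Ab_l$ by (6) and use (8). The $i$-th term has norm at most
$$\sigma^{-1}\,\mathcal O_{f,i}(Aa'(t_i))\prod_{l\ne i}\|a(t_l)\|.$$
Here $\mathcal O_{f,i}(v)$ is the sum of $|\lambda_{c'}(v)|$ over the contexts $c'=c[f(u_1,\dots,\square,\dots,u_q)]$ with the hole in position $i$, $|c|\le K$ and $u_l\in T_K$.

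These contexts have size at most $pK+1$, and different pairs $(f,i)$ give different contexts. So $\sum_{f,i}\mathcal O_{f,i}\le\mathcal O^+$, and (9) gives
$$\sum_t\|e_2(t)\|\le\sigma^{-1}\Gamma^{p-1}\cdot2\Gamma^2\rho\sigma=2\Gamma^{p+1}\rho.$$
The total defect is at most $3\Gamma^{p+1}\rho=\theta/2$. □

**Theorem 1.** *Let $N=N(d,\theta)$. Given a representation of dimension at most $d$ of a series $r$ with $\|r_{\le N}\|_1\le2$, one can compute a representation of no larger dimension whose series $r'$ satisfies, with probability at least $1-\beta$,*
$$\|r'-r_{\le N}\|_1\le2\theta+3\sum_{t\in T_N}\min(1,\theta|t|)\,|r(t)|.$$
*In particular, $r'$ then converges absolutely. The time is polynomial in the size of the representation, $d$, $1/\theta$ and $\log(1/\beta)$.*

*Proof.* Let $r'(t)=z^{|t|}\varphi_0(\nu(t))$, which is represented on $E$. The construction above takes polynomial time, and its only random step is Lemma 2. Let $\Sigma$ denote the sum in the statement.

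For $\varphi\in E$ we have $\langle\varphi,x(t)\rangle=\langle\varphi,a(t)\rangle$ on $T_K$. So Lemma 5 and the first inequality of (5) imply (2). By Lemmas 4 and 5,
$$\|r'-\varphi_0\circ x\|_1\le2\sum_t(1-z^{|t|})\,|\varphi_0(x(t))|\le\theta+2\Sigma.$$
Also $\|\varphi_0\circ x-g_{\le K}\|_1\le\theta/2$, and $\|g_{\le K}-r_{\le N}\|_1\le\Sigma$ because $K\ge1/\theta$. Add the three bounds. □

## 4 Inference of Rational Stochastic Tree Languages in Polynomial Time

Let $P$ have rank at most $n$, and let $\varepsilon,\delta\in(0,1)$. Put $\varepsilon_0=\varepsilon/30$. The algorithm first draws $\lceil\varepsilon_0^{-1}\ln(2/\delta)\rceil$ examples and calls $L$ their largest size. With probability at least $1-\delta/2$,
$$P(\{t:|t|>L\})\le\varepsilon_0.\tag{10}$$
It then sets
$$\theta=\varepsilon_0/L,\qquad N=N(n,\theta),\qquad\gamma=\varepsilon_0(2|\mathcal F|)^{-N},$$
$$Y=\big\lceil pn^p\,2^{N+1}N(2n)^{N+1}/\gamma\big\rceil,\qquad\kappa=1+(p+1)(1+\lceil\log_2N\rceil),\qquad\tau=Y^{-\kappa}.$$
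All these numbers have polynomial bit length.

Every query is made with precision $\xi=\tau^{n+1}/(n+2)!$, which is less than $\gamma$. Answers are clipped to $[0,1]$ and stored. We may therefore regard them as values of one function $\widetilde P$ with $|\widetilde P-P|\le\xi$. Put $Q(t)=2^{-|t|}\widetilde P(t)$. The factor $2^{-|t|}$ will keep the queried trees small.

### 4.1 Tables

A *table* consists of contexts $c_1,\dots,c_d$ and trees $t_1,\dots,t_d$ such that $H=(Q(c_i[t_j]))_{i,j}$ is invertible. Its *volume* is $|\det H|\,\tau^{-d}$. The empty table has volume $1$. For a tree $s$ and a context $c$, define
$$x(s)=H^{-1}\big(Q(c_i[s])\big)_i,\qquad y(c)^\top=\big(Q(c[t_j])\big)_j\,H^{-1},$$
$$R(c,s)=Q(c[s])-\sum_jx_j(s)\,Q(c[t_j]).$$

There are three kinds of *moves*. By Cramer's rule and the Schur complement formula, each multiplies the volume by the indicated *gain*.

- Replace $t_j$ by $s$, with gain $|x_j(s)|$.
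- Replace $c_i$ by $c$, with gain $|y_i(c)|$.
- Append $c$ and $s$, with gain $|R(c,s)|/\tau$.

**Lemma 6.** *Start from the empty table and make moves of gain at least $2$. Then $d$ never exceeds the rank of $P$, the volume never exceeds $\tau^{-2n}$, and all $c_i$ and $t_j$ have size at most $2n\log_2(1/\tau)$.*

*Proof.* The volume stays at least $1$, so $|\det H|\ge\tau^d$. Suppose that $d$ reaches $\operatorname{rank}(P)+1\le n+1$. The series $2^{-|t|}P(t)$ has the same rank as $P$, so $H$ is entrywise within $\xi$ of a singular matrix. Both matrices have entries in $[0,1]$. Hence $|\det H|\le d\cdot d!\,\xi<\tau^{n+1}\le\tau^d$, a contradiction.

The volume is therefore at most $n!\,\tau^{-n}\le\tau^{-2n}$. The entries of column $j$ are at most $2^{-|t_j|}$, so $\tau^n\le|\det H|\le n!\,2^{-|t_j|}$. This bounds $|t_j|$, and rows are treated in the same way. □

The *elementary trees* of a table are the trees $f(t_{j_1},\dots,t_{j_q})$. Its *elementary contexts* are $\square$ and the contexts $c_i[f(t_{j_1},\dots,\square,\dots,t_{j_q})]$. The table is *saturated* if $\|x(s)\|_\infty\le2$ and $\|y(c)\|_\infty\le2$ for all elementary $s$ and $c$. If a table is not saturated, a move of gain greater than $2$ can be found in polynomial time.

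A table defines a representation on $\mathbb R^d$ and a hypothesis $h$ by
$$\mu(f)(\mathbf e_{j_1},\dots,\mathbf e_{j_q})=x(f(t_{j_1},\dots,t_{j_q})),\qquad\lambda(\mathbf e_j)=Q(t_j),\qquad h(t)=2^{|t|}\lambda(\mu(t)),$$
where $(\mathbf e_j)$ is the standard basis. A *counterexample* is a tree $t\in T_N$ with $|h(t)-\widetilde P(t)|>\gamma$.

**Lemma 7.** *Given a saturated table with $d\le n$ and a counterexample $t$, one can find in polynomial time a move of gain greater than $Y$.*

*Proof.* Examine $x(s)$ for all subtrees $s$ of $t$. Examine also $R(c,s)$ for these subtrees, where $c$ is $\square$ or $c_i[f(u_1,\dots,\square,\dots,u_q)]$ and each $u_l$ is a tree of the table or a subtree of $t$. There are polynomially many such quantities. Suppose that none gives a gain greater than $Y$. Then $\|x(s)\|_1\le nY$ and $|R(c,s)|\le Y\tau$ in all these cases. We show that $t$ is not a counterexample.

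Put $b=2n$ and $X=p(nY)^p$, so that $Y\le X\le Y^{p+1}$. Saturation has two consequences. First, $\|\mu(s)\|_1\le b^{|s|}$ for every tree $s$. Second, for any vectors $v_1,\dots,v_q$ and any $k$,
$$\|H\mu(f)(v_1,\dots,v_q)\|_\infty\le b\,\|Hv_k\|_\infty\prod_{l\ne k}\|v_l\|_1.\tag{11}$$
Indeed, when the $v_l$ with $l\ne k$ are basis vectors, each coordinate on the left equals $y(c)^\top Hv_k$ for an elementary context $c$. The general case follows by multilinearity.

Let $s=f(s_1,\dots,s_q)$ be a subtree of $t$. In $Q(c_i[s])$, replace each $s_k$ in turn by the formal combination $\sum_jx_j(s_k)t_j$. Each replacement changes the value by a combination of examined quantities $R(c,s_k)$, with coefficients of total absolute value at most $(nY)^{p-1}$. Hence
$$\big\|Hx(s)-H\mu(f)(x(s_1),\dots,x(s_q))\big\|_\infty\le X\tau.$$

Next replace each $x(s_k)$ by $\mu(s_k)$, treating a largest child $s_{k^*}$ last. Put $\Delta(s)=b^{-|s|}\|H(x(s)-\mu(s))\|_\infty$. At every step, the argument in a position $l\neq k$ has $\ell_1$ norm at most $nYb^{|s_l|}$. At the last step it has norm at most $b^{|s_l|}$. So (11) gives
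$$\Delta(s)\le X\tau+\Delta(s_{k^*})+X\sum_{k\ne k^*}\Delta(s_k).$$
For a leaf, $\Delta(s)=0$. Since $|s_k|\le|s|/2$ for $k\ne k^*$, induction yields $\Delta(s)\le\tau|s|X^{1+\log_2|s|}$.

Finally, $Q(t)-\lambda(\mu(t))=R(\square,t)+y(\square)^\top H(x(t)-\mu(t))$. Therefore
$$|\widetilde P(t)-h(t)|\le2^N\big(Y\tau+Nb^{N+1}X^{1+\log_2N}\tau\big)\le\gamma\,Y^\kappa\tau=\gamma.\qquad\square$$

### 4.2 The Algorithm

Put $\beta=\delta/(8(2n\kappa+1))$ and $m=\lceil2\varepsilon_0^{-1}\ln(1/\beta)\rceil$.

```
Data   : n, ε, δ, examples and probability queries for P
Result : a linear representation
begin
    compute L and the other parameters; start from the empty table;
    repeat
        while the table is not saturated do
            make a move of gain > 2;
        h ← the hypothesis of the table;
        draw m examples;
        apply Lemma 2 to h with accuracy 1/(2(p+2)N) and confidence β;
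        if h is nonzero on some tree of the sets S_k then
            draw m trees by Lemma 3;
        if one of the trees drawn in this round is a counterexample then
            make a move of gain > Y by Lemma 7;
    until no counterexample was drawn;
    return the representation given by Theorem 1 for h, n, θ, β;
end
```
**Algorithm 1:** Learning from examples and probability queries

**Theorem 2.** *Let $P$ be any rational stochastic tree language of rank at most $n$. Algorithm 1 returns a linear representation whose dimension is at most the rank of $P$. With probability at least $1-\delta$, its series $r$ converges absolutely and*
$$\sum_{t\in T}|r(t)-P(t)|\le\varepsilon.$$
*The running time, including the length and precision of the queries, is polynomial in $n$, $|\mathcal F|$, $1/\varepsilon$, $\log(1/\delta)$ and the size of the largest example. The number of examples is*
$$O\Big(\frac{n\kappa}{\varepsilon}\log\frac{n\kappa}{\delta}\Big),\qquad\text{where }\kappa=O\big(\log(2nL/\varepsilon)\big).$$

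*Proof.* By Lemma 6 there are at most $2n\log_2(1/\tau)$ moves, and at most $2n\kappa$ of them have gain greater than $Y$. So there are at most $2n\kappa+1$ rounds. The trees and contexts of the table have polynomial size, and each hypothesis is obtained by inverting a matrix whose entries have polynomial bit length. This proves the bounds on dimension, time and examples.

In a given round, let $Z=\{t\in T_N:|h(t)-P(t)|>2\gamma\}$. Every tree of $Z$ is a counterexample. If $P(Z)>\varepsilon_0$, the examples miss $Z$ with probability at most $\beta$. If $\sum_{t\in Z}|h(t)|>\varepsilon_0\|h_{\le N}\|_1$ and Lemma 2 succeeded, each tree drawn by Lemma 3 lies in $Z$ with probability at least $\varepsilon_0/2$. These trees then miss $Z$ with probability at most $\beta$.

Take a union bound over the rounds, the final use of Theorem 1, and (10). With probability at least $1-\delta$, Theorem 1 succeeds, (10) holds, and the last hypothesis satisfies
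$$P(Z)\le\varepsilon_0,\qquad\sum_{t\in Z}|h(t)|\le\varepsilon_0\|h_{\le N}\|_1.$$
On $T_N\setminus Z$, the errors $|h(t)-P(t)|$ sum to at most $2\gamma|T_N|\le2\varepsilon_0$. Thus $\|h_{\le N}\|_1\le1+2\varepsilon_0+\varepsilon_0\|h_{\le N}\|_1$. It follows that
$$\|h_{\le N}\|_1\le2,\qquad\|h_{\le N}-P_{\le N}\|_1\le5\varepsilon_0.$$
Together with (10), this gives
$$\sum_{t\in T_N}\min(1,\theta|t|)\,|h(t)|\le5\varepsilon_0+\theta L+\varepsilon_0=7\varepsilon_0.$$
Theorem 1 yields $\|r-h_{\le N}\|_1\le23\varepsilon_0$. Since $N\ge L$, we conclude that $\|r-P\|_1\le23\varepsilon_0+5\varepsilon_0+\varepsilon_0\le\varepsilon$. □

Applying Lemmas 2 and 3 to $r$ also gives a polynomial time random generator whose law is within $O(\varepsilon)$ of $P$. It needs no further access to $P$.

The number of examples is optimal up to logarithmic factors among algorithms making polynomially many queries.

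**Proposition 1.** *Let $\mathcal F$ contain two unary symbols and let $\varepsilon\le1/16$. Suppose that an algorithm uses at most $m$ examples and $M$ exact probability queries, and achieves error $\varepsilon$ with probability $2/3$ on all targets of rank at most $n$ supported on $T_n$. Put $s=\lceil\log_2(100(M+n/\varepsilon))\rceil$ and $k=\lfloor(n-1)/s\rfloor$. Then $m\ge k/(64\varepsilon)$.*

*Proof.* Assume $m<k/(64\varepsilon)$. Choose independent uniform chains $w_1,\dots,w_k$ of $s$ symbols, taken from the two unary ones, above a constant $a$. Give mass $16\varepsilon/k$ to each index $i$, placed on $w_i$, and the remaining mass to $a$. The rank is at most $ks+1\le n$.

Call $i$ *found* if an example comes from index $i$, if $w_i$ is queried, or if $w_i$ is among the $\lfloor k/(4\varepsilon)\rfloor$ chains of length $s$ with largest output value, ties being broken in a fixed order. The first event has probability at most $1/4$. Outside it, the run coincides with a run independent of $w_i$ until $w_i$ is queried. So $i$ is found with probability at most $1/4+(M+k/(4\varepsilon))2^{-s}\le0.26$.

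A successful output has norm at most $2$, so its value on $w_i$ is below $8\varepsilon/k$ whenever $i$ is not found. Each such index contributes at least $8\varepsilon/k$ to the error. Success thus requires finding $7k/8$ indices, which has probability below $0.3$ by Markov's inequality. □

## 5 Inference from Examples Alone

Let $\mathcal P(n,L)$ be the class of rational stochastic tree languages of rank at most $n$ and expected size at most $L$, where $L\ge2$. Put
$$D=\sum_{q}|\mathcal F_q|\,n^{q+1},\qquad\mathcal R(n,L,m)=\inf_{\widehat P}\ \sup_{P\in\mathcal P(n,L)}\mathbb E\|\widehat P-P\|_1.$$
The infimum ranges over all estimators using $m$ examples, with no limit on computation. The constants $c,C>0$ below depend only on $p$.

**Lemma 8.** $\mathcal R(n,L,m)\le C\sqrt{D\log L/m}$.

*Proof.* Let $\mathcal A$ be the family of sets $\{t:r(t)>r'(t)\}$, where $r$ and $r'$ have rank at most $n$. Let $P_m$ be the empirical distribution. The minimum distance estimate in $\mathcal P(n,L)$ has error at most $4\sup_{A\in\mathcal A}|P_m(A)-P(A)|+3/m$ [21].

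For $t\in T_K$, the value $r(t)-r'(t)$ is a polynomial of degree at most $K+1$ in at most $4D$ parameters. A family defined by one polynomial inequality of degree $k$ in $v$ parameters has VC dimension $O(v\log(k+1))$ [20]. So $\mathcal A$ has VC dimension $O(D\log K)$ on $T_K$, for $K\geq2$.

Split $T$ into $\Omega_0=T_L$ and $\Omega_j=T_{2^jL}\setminus T_{2^{j-1}L}$ for $j\ge1$. Then $P(\Omega_j)\le2^{1-j}$. On $k$ points, the expected supremum of the absolute Rademacher sum over a class of VC dimension $v$ is $O(\sqrt{vk})$ [21]. Symmetrization and Jensen's inequality give
$$\mathbb E\sup_{A\in\mathcal A}|P_m(A\cap\Omega_j)-P(A\cap\Omega_j)|\le C\sqrt{2^{-j}D\log(2^jL)/m}.$$
Sum over $j$. □

For the lower bound we use long products of orthogonal matrices. Fix integers $d,J\ge2$ and a number $\ell\ge\max\{(8d)^8,\ 6400^2J^2d^7\}$.

Let $w$ be a random word which has length $k\ge0$ with probability $\ell^{-1}(1-\ell^{-1})^k$. Its letters are independent. Each of $\iota,+,-$ has probability $1/4$, and each of $g_1,\dots,g_J$ has probability $1/(4J)$.

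Given a tuple $U=(U_1,\dots,U_J)$ of orthogonal $d\times d$ matrices, let $g_j$ act as $U_j$ and $\iota$ as the identity. Let $\pm$ act as the signed shift $\mathbf e_i\mapsto\mathbf e_{i+1}$ for $i<d$, $\mathbf e_d\mapsto\pm\mathbf e_1$. Write $U_w$ for the action of $w$, letters being applied in reading order. Matrix norms below are Frobenius norms.

**Lemma 9.** *There is a set $\Theta$ of tuples with $Jd^2\ln\ell/32\le\ln|\Theta|\le Jd^2\ln\ell$ such that $\mathbb E\|U_w\mathbf e_1-U'_w\mathbf e_1\|\ge1/2$ for all distinct $U,U'\in\Theta$.*

*Proof.* Put $\rho=\ell^{-1/4}$. Consider the antisymmetric matrices $A$ whose entries above the diagonal lie in $2\rho\mathbb Z\cap[0,1/(4d)]$. Each such entry has between $\ell^{1/8}$ and $\ell$ possible values. Since $\|A\|\le1/4$, the exponential series gives $\|e^A-e^{A'}\|\ge\|A-A'\|/2\ge\rho$ for $A\ne A'$. Let $\Theta$ consist of all $J$-tuples of these exponentials.

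Fix distinct $U,U'\in\Theta$. For a matrix $X$ and a letter $g$, let $X_g=U_gXU_g'^\top$, and let $\Phi(X)=\mathbb E_gX_g$. Suppose $\|X\|=1$ and put $\chi=\max_g\|X_g-X\|$.

A uniform word $v\in\{+,-\}^k$ with $k\ge d$ acts as a cyclic shift with independent uniform signs. Averaging $U_vXU_v^\top$ over such words and over $d\le k<2d$ therefore gives a scalar matrix $aI$. Each letter contributes at most $\chi$ to the displacement, so $\|X-aI\|\le2d\chi$.

If $\chi\le1/(4d)$, then $|a|\ge1/(2\sqrt d)$. Taking $j$ with $U_j\ne U'_j$, we get
$$|a|\rho\le\|U_j(aI)U_j'^\top-aI\|\le(4d+1)\chi.$$
Hence $\chi\ge\rho/(10d^{3/2})$, and this also holds when $\chi>1/(4d)$.

All the $X_g$ have norm $1$, and $X_\iota=X$. So, for independent letters $g,g'$,
$$1-\|\Phi(X)\|^2=\tfrac12\,\mathbb E\|X_g-X_{g'}\|^2\ge\chi^2/(16J).$$
The operator norm of $\Phi$ is thus at most $1-\rho^2/(3200Jd^3)$. Consequently
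$$\mathbb E\langle U_w\mathbf e_1,U'_w\mathbf e_1\rangle=\sum_{k\ge0}\frac{(1-\ell^{-1})^k}{\ell}\operatorname{tr}\Phi^k(\mathbf e_1\mathbf e_1^\top)\le\frac{3200Jd^{7/2}}{\ell\rho^2}\le\frac12.$$
Conclude with $\|u-u'\|\ge1-\langle u,u'\rangle$ for unit vectors $u,u'$. □

**Theorem 3.** *Suppose that $p\ge2$ or $|\mathcal F_1|\ge2$. If $n\ge42$, $L\ge CD^5$ and $m\ge nD\ln L$, then*
$$c\sqrt{\frac{|\mathcal F_p|\,n^{p+1}\log L}{m}}\ \le\ \mathcal R(n,L,m)\ \le\ C\sqrt{\frac{D\log L}{m}}.$$
*If also $n\ge|\mathcal F|$, the two bounds have the same order.*

*Proof.* The upper bound is Lemma 8, and $n\ge|\mathcal F|$ implies $D\le2|\mathcal F_p|n^{p+1}$. For the lower bound, take
$$d=\lfloor(n-20)/11\rfloor,\qquad J=|\mathcal F_p|\,d^{p-1},\qquad\ell=L/(7p^2d).$$
For $C$ large enough, Lemma 9 applies and $\ln\ell\ge\frac12\ln L$.

*Distributions on words.* Let $P_0$ be the law of the word $\sigma w\#v$, whose parts are independent. Here $\sigma$ is a uniform sign, $w$ is as above, and $v$ is a word of uniform signs with the same law of length as $w$. Let $u=d^{-1/2}(1,\dots,1)$. For $U\in\Theta$ and $0<\alpha\le1$, put
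$$P_U(\sigma w\#v)=P_0(\sigma w\#v)\big(1+\alpha\sigma\langle u,U_vU_w\mathbf e_1\rangle\big).$$
This is a probability distribution. Its two summands have representations of dimensions $3$ and $2d+1$.

Given $|v|\ge d$, the number $\langle u,U_vb\rangle$ is a Rademacher sum of variance $\|b\|^2/d$. Its mean absolute value is at least $\|b\|/\sqrt{3d}$ by Khintchine's inequality. Also $\Pr(|v|<d)\le d/\ell\le1/(2d)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, and using Lemma 9, we obtain
$$\mathrm{KL}(P_U\,\|\,P_0)\le\frac{2\alpha^2}{d},\qquad\|P_U-P_{U'}\|_1\ge\frac{\alpha}{4\sqrt{3d}}\quad(U\ne U').\tag{12}$$

*Encoding as trees.* First pass to the alphabet $\{1,\dots,J\}$. Encode $g_j$ by $1j$, and $\iota,+,-,\#$ by $211,212,221,222$. The decoder has five states, so the dimension becomes at most $5(2d+4)$.

Fix $a\in\mathcal F_0$ and $f_0\in\mathcal F_p$, and define trees $b_1=a$ and $b_{i+1}=f_0(b_i,a,\dots,a)$ for $i<d$. Identify the $J$ letters with the contexts $f(\square,b_{i_2},\dots,b_{i_p})$, for $f\in\mathcal F_p$. Map a word to the tree obtained by applying its letters successively to $a$. This map is injective.

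Add $d$ coordinates which indicate whether a tree equals $b_1,\dots,b_d$. Each symbol can then apply the matrix of the appropriate letter to the state of its first child, and this operation is multilinear. The image of $P_U$ thus has rank at most $11d+20\le n$. Its expected size is at most $1+6\ell p^2d\le L$. So it belongs to $\mathcal P(n,L)$, and (12) is unchanged.

*Conclusion.* Take $\alpha^2=d\ln|\Theta|/(8m)$, which is at most $1$ by the assumption on $m$. For $U$ uniform in $\Theta$, the mutual information between $U$ and the sample is at most $\frac14\ln|\Theta|$. By Fano's inequality, every guess of $U$ is wrong with probability at least $1/2$. By (12), every estimator therefore has risk at least $c\alpha/\sqrt d$, which is of order $\sqrt{Jd^2\log L/m}$. □

## 6 Discussion, Future Work and Conclusion

We have shown that every rational stochastic tree language can be learned in polynomial time from examples and probability queries, with a hypothesis which converges absolutely and is no larger than the canonical representation of the target. In the range of Theorem 3, queries reduce the number of examples from order $n^{p+1}\log L/\varepsilon^2$ to $\tilde O(n/\varepsilon)$.

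Lemma 4 also bears on the conjecture of [1]. In the canonical representation of $P$, the vectors $\mu(t)$ span the space. They are summable, since each coordinate is a finite combination of series $t\mapsto P(c[t])$. Suppose the parameters are estimated within $O(k^{-a})$ from $k$ examples, for some $a>0$, as in [1]. Then (2) holds for large $k$ with $x=\mu$ and $\theta=k^{-a/2}$. Multiplying each estimated map by $1-\theta$ therefore gives an absolutely convergent series, which tends to $P$ in $\ell_1$ by dominated convergence. Example 1 shows that convergence of the parameters would not suffice without this correction.

Three limits remain. The queries need polynomially many correct bits, and we do not know whether a linear hypothesis can be found efficiently from answers of inverse polynomial relative precision. The hypothesis may take negative values, although their total absolute value is at most $\varepsilon$ and Lemma 3 provides a true generator. Finally, the lower bound of Theorem 3 covers errors of order $n^{-1/2}$ or less, and the minimax sample size for a constant error remains open.

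## References

1. Denis, F., Habrard, A.: Learning rational stochastic tree languages. In: ALT 2007. Preprint hal-00192401v1
2. Denis, F., Esposito, Y., Habrard, A.: Learning rational stochastic languages. In: COLT 2006
3. Denis, F., Gilbert, É., Habrard, A., Ouardi, F., Tommasi, M.: Relevant representations for the inference of rational stochastic tree languages. In: ICGI 2008
4. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. J. Comput. Syst. Sci. **78** (2012) 1460–1480
5. Bailly, R., Habrard, A., Denis, F.: A spectral approach for probabilistic grammatical inference on trees. In: ALT 2010
6. Cohen, S.B., Stratos, K., Collins, M., Foster, D.P., Ungar, L.: Spectral learning of latent-variable PCFGs: algorithms and sample complexity. J. Mach. Learn. Res. **15** (2014)
7. Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: On the learnability of discrete distributions. In: STOC 1994
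8. Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., Varricchio, S.: Learning functions represented as multiplicity automata. J. ACM **47** (2000) 506–530
9. Habrard, A., Oncina, J.: Learning multiplicity tree automata. In: ICGI 2006
10. Marušić, I., Worrell, J.: Complexity of equivalence and learning for multiplicity tree automata. J. Mach. Learn. Res. **16** (2015) 2465–2500
11. Kakade, S.M., Krishnamurthy, A., Mahajan, G., Zhang, C.: Learning hidden Markov models using conditional samples. In: COLT 2023
12. Liu, A., Moitra, A.: Model stealing for any low-rank language model. arXiv:2411.07536 (2024)
13. Bhattacharyya, A., Cormode, G., Fu, Y., Meel, K.S.: Total variation distance estimation through domain reduction. arXiv:2609.18707 (2026)
14. Fu, Y.: On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235 (2026)
15. Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: STOC 2015
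16. Moore, B.C.: Principal component analysis in linear systems: controllability, observability, and model reduction. IEEE Trans. Automat. Control **26** (1981)
17. Rabusseau, G., Balle, B., Cohen, S.B.: Low-rank approximation of weighted tree automata. In: AISTATS 2016
18. Goreinov, S.A., Tyrtyshnikov, E.E.: The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. **280** (2001)
19. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74** (2008)
20. Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning **18** (1995)
21. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)
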